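# When Encoder Cooperation Has Infinite Slope: Weaker Conditions and Converses for Finite State-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noorzad, Effros, and Langberg gave conditions under which a cooperation facilitator with output rates of order $h$ raises the sum-capacity of a state-dependent multiple access channel by $\omega(h)$. We study this network with finite alphabets, no cost constraints, and full state information at the decoder. We show that a strictly weaker condition already gives a gain of $\Omega(h^{2/3})$. We then prove converses for message cooperation, and for joint message and state cooperation with causal or strictly causal state information. In these models the original conditions characterize the channels with gain $\Theta(\sqrt h)$, and for almost every channel the gain is $O(h)$ when they fail. This settles, for almost every channel, the open question of whether causal or strictly causal state cooperation enlarges the infinite-slope class: it does not. Finally, we construct a channel whose gain is $O(h)$ without encoder state information and $\Omega(h\log(1/h))$ with strictly causal state information.

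## I. Introduction

A cooperation facilitator (CF) is a node that hears from both encoders of a multiple access channel (MAC) and replies over rate-limited links. A small reply rate can produce a much larger gain in sum-capacity [2]. Noorzad, Effros, and Langberg [1] extend this effect to MACs whose state is known in full to the decoder and in part to the encoders. Their main theorem gives sufficient conditions for the gain to have infinite slope at zero reply rate. They leave open whether these conditions are necessary. They also ask whether sharing causal or strictly causal state information through the CF permits weaker conditions.

Later work treats MACs without state. In [3], the infinite slope is strengthened to an $\Omega(\sqrt h)$ gain at reply rate $h$, and Dueck's wringing method [5] is used to prove that the gain tends to zero with $h$. Kosut, Effros, and Langberg [4] compute the coefficient of $\sqrt h$ in the single-letter inner bound. These results do not show that the slope is finite when the sufficient condition fails.

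Here we address both questions of [1] for finite alphabets without cost constraints.

- The conditions of [1] are not necessary. Input letters that are unused at the optimum, but meet the Kuhn–Tucker conditions with equality, can give a gain of $\Omega(h^{2/3})$.
- The conditions of [1] are necessary and sufficient for a gain of order $\sqrt h$. For almost every MAC, they are also necessary for an infinite slope. Both statements remain true under causal or strictly causal state cooperation.
- Suppose the transition probabilities are positive and satisfy a rank condition, and the encoders have no advance knowledge of the state. Then a single-letter formula gives the gain up to constant factors and an $O(h)$ term.
- Without the rank condition, strictly causal state information can turn a finite slope into an infinite one. The conditions of [1] do not distinguish strictly causal state information from none.

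Our converses do not cover *non-causal* state cooperation. They also leave the slope undecided on a set of channels of measure zero.

The converses build on several earlier ideas. Wringing is due to Dueck [5] and Ahlswede [6]. Our version is close to Kosut's wringing dependence [7] and uses Nair's description of hypercontractivity by mutual information [8]. Tracking dependence through an auxiliary output follows Hekstra and Willems [9]; see also [10]. Yavas and Tan [11] show, for second-order rates without cooperation, that input correlations can cancel at the output when certain rank-type conditions fail. Our last example uses a cancellation of this kind, arranged with the help of past states.

## II. Model

### A. Preliminaries

All alphabets are finite, logarithms are natural, and there are no cost constraints. The states $S_t=(S_{1t},S_{2t})$ are i.i.d. with distribution $\pi$, whose support is $\mathcal S$. The two components may be dependent. The MAC is memoryless with transition probabilities $P(y|s,x_1,x_2)$. We call it *positive* if all of these are positive.

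The messages $W=(W_1,W_2)$ are uniform, independent, and independent of the states. The decoder observes $(S^n,Y^n)$, and reliability means vanishing average error probability.

For a distribution $p$ on a product of two sets, $p_1$ and $p_2$ are its marginals and $\bar p=p_1\times p_2$. We write $\langle p,f\rangle$ for the mean of $f$ under $p$.

### B. Message Cooperation

Before transmission, encoder $i$ sends the CF a function of $W_i$ with at most $e^{nC_{\rm in}^i}$ values. It receives a reply with at most $e^{nC_{\rm out}^i}$ values. Its input at time $t$ depends on its message, the reply, and its state information. As in [1], this information is nothing, $S_i^{t-1}$, $S_i^t$, or $S_i^n$, for $\tau=0$, $T-1$, $T$, or $\infty$, respectively.

### C. Message and State Cooperation

In the models $\tau=(T-1,s)$ and $\tau=(T,s)$, an exchange with the CF precedes every channel use. At time $t$, encoder $i$ may use its message, all replies received so far, and $S_i^{t-1}$ or $S_i^t$, respectively. The entire sequence carried by a link of capacity $R$ must take at most $e^{nR}$ values. Message cooperation is a special case.

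Unless stated otherwise, $\tau$ belongs to
$$\mathscr T=\{0,\ T-1,\ (T-1,s),\ T,\ \infty,\ (T,s)\}.$$
Fix $\mathbf C_{\rm in},\mathbf v\in\mathbb R^2_{>0}$ and let $C_\tau$ denote sum-capacity. Define
$$G_\tau(h)=C_\tau(\mathbf C_{\rm in},h\mathbf v)-C_\tau(\mathbf C_{\rm in},\mathbf 0),\qquad \delta=h(v_1+v_2).$$
The positive constants $c$ and $K$ may change from line to line. They depend only on the MAC, $\mathbf C_{\rm in}$, and $\mathbf v$.

## III. Coding Strategy

Let $\hat S_i$ be constant for $\tau\in\{0,T-1,(T-1,s)\}$, and let $\hat S_i=S_i$ otherwise. A *strategy* of encoder $i$ is a map $u_i$ from values of $\hat S_i$ to $\mathcal X_i$ [12]. The *strategy channel* has input $u=(u_1,u_2)$, output $O=(S,Y)$, and law
$$N(s,y|u)=\pi(s)P\big(y|s,u_1(\hat s_1),u_2(\hat s_2)\big).$$

For an input distribution $p$, write $Np$ for the output distribution and $J(p)=I(U_1,U_2;O)$. Let $C$ be the maximum of $J$ over product distributions. A *maximizer* is a product distribution that attains $C$. By [1, Sections III and VI-E], $C_\tau(\mathbf C_{\rm in},\mathbf 0)=C$.

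Set $d_q(u)=D(N(\cdot|u)\|Nq)$. Whenever $\langle p,d_q\rangle$ is finite,
$$J(p)=\langle p,d_q\rangle-D(Np\|Nq).\tag{1}$$
With $\Theta$ a finite time-sharing variable, define
$$\Gamma(\delta)=\sup\big\{I(U_1,U_2;O|\Theta)-C:\ I(U_1;U_2|\Theta)\le\delta\big\}.$$
This function is concave and nondecreasing, and $\Gamma(0)=0$.

We use two known facts.

1. For a finite MAC without state whose CF knows both messages, the sum-capacity is at least $I(X_1,X_2;Y|\Theta)-\min_iC^i_{\rm out}$ whenever $I(X_1;X_2|\Theta)\le C^1_{\rm out}+C^2_{\rm out}$ [3, Lemma VI.2].
2. Under message cooperation, any fixed positive $\mathbf C_{\rm in}$ retains a fixed positive fraction of the gain available to a CF that knows both messages [1, Lemma 1].

Applying them to the strategy channel gives the following bound.

**Lemma 1.** *For all $\tau\in\mathscr T$, we have $G_\tau(h)\ge c\,(\Gamma(\delta)-\delta)$.*

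## IV. Main Result

The main theorem involves three conditions, P1 $\Rightarrow$ P2 $\Rightarrow$ P3, which we define after its statement. Condition P1 is that of [1]. All proofs appear in Section VI.

**Theorem 2.** *Fix a finite MAC and $\tau\in\mathscr T$. As $h\to0^+$, the following hold.*

*(a) If P1 holds, then $G_\tau(h)=\Theta(\sqrt h)$. Otherwise $G_\tau(h)=o(\sqrt h)$.*

*(b) If P2 holds, then $G_\tau(h)=\Omega(h^{2/3})$. In particular, the slope is infinite.*

*(c) If the MAC is positive and P3 fails, then $G_\tau(h)=O(h\log(1/h))$.*

*(d) If the MAC is positive, P3 fails, and the optimal input is unique, then $G_\tau(h)=O(h)$.*

The optimal input is *unique* if all maximizers induce the same conditional distributions of $X_i$ given $\hat S_i$.

### A. Message Cooperation

A maximizer $q$ satisfies the Kuhn–Tucker conditions
$$\sum_b q_2(b)d_q(a,b)\le C,\qquad \sum_a q_1(a)d_q(a,b)\le C.$$
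Call a strategy *tight* if its inequality is an equality, and *slack* otherwise. Every strategy in the support of $q_1$ or $q_2$ is tight.

Each of our conditions asks for a maximizer $q$ and a pair $(a,b)$ with $d_q(a,b)>C$.

- **P1:** Both $a$ and $b$ are used by $q$.
- **P2:** Both are tight, and at least one is used by $q$.
- **P3:** Both are tight.

To compare with [1], note that by (1) the quantity $I_1+\mathbb E[D(p_1(y|S)\|p_0(y|S))]$ used there equals $\langle p_1,d_{p_0}\rangle$. It exceeds $C$ for some $p_1$ supported within the support of $p_0$ exactly when P1 holds with $q=p_0$. In the causal case, each auxiliary letter of [1] specifies a strategy. Hence P1 describes the class $\mathcal C_\tau$ of [1] for $\tau\in\{0,T-1,T,\infty\}$.

**Corollary 3.** *Fix $\pi$, $\tau\in\mathscr T$, and input and output alphabets of size at least two. For Lebesgue-almost every transition matrix, either P1 holds and $G_\tau(h)=\Theta(\sqrt h)$, or P1 fails and $G_\tau(h)=O(h)$.*

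A rank condition lets us decide the degenerate cases as well. Call a MAC *identifiable* if, for each $s$ and all real functions $\phi_1,\phi_2$, some function $\psi$ satisfies
$$\sum_yP(y|s,x_1,x_2)\psi(y)=\phi_1(x_1)+\phi_2(x_2)\quad\text{for all }x_1,x_2.$$
This holds, for example, if the rows of the transition matrix are linearly independent in every state.

**Theorem 4.** *For a positive identifiable MAC and $\tau\in\mathscr T\setminus\{\infty\}$,*
$$G_\tau(h)+h=\Theta\big(\Gamma(h)+h\big).$$
*The slope is infinite if and only if $(J(p)-C)/I_p(U_1;U_2)$ is unbounded above over non-product distributions $p$.*

### B. Message and State Cooperation

The models $T-1$ and $(T-1,s)$ have the same strategy channel, as do $T$ and $(T,s)$. By Theorem 2(a), causal and strictly causal state cooperation never enlarge the class of MACs with gain $\Theta(\sqrt h)$. They also create no new infinite slope for almost every MAC (Corollary 3), or for any positive identifiable MAC (Theorem 4). For these channels, the question in [1] has a negative answer.

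The lower bounds for $\tau=T$ carry over to the non-causal state cooperation model $(\infty,s)$ of [1]. That model allows every causal code and has the same sum-capacity at $h=0$.

## V. Examples

### A. A MAC with a Tight Unused Letter

Let the state be constant, the inputs binary, and $\mathcal Y=\{1,2,3,4\}$. For inputs $(0,0)$, $(0,1)$, $(1,0)$, and $(1,1)$, let the output be uniform on $\{1,2\}$, $\{3,4\}$, $\{1\}$, and $\mathcal Y$, respectively.

**Proposition 5.** *This MAC satisfies P2 but not P1.*

All the models coincide when the state is constant. Thus none of the five sufficient conditions in [1] is necessary.

### B. A MAC for Which Past States Matter

Let $S_1=S_2$ be uniform on $\{0,\dots,6\}$. Encoder $i$ sends $a_i\in\{0,1\}$ and two vectors $\mathbf f_i=(f_i',f_i'')$ and $\mathbf g_i=(g_i',g_i'')$ in $\{\pm1\}^2$. Encoder 1 also sends $\zeta\in\{\pm1\}$.

In state $s$, the output $Y\in\{\pm1\}$ has mean $\mu_s$. With $\theta=1/10$, set
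$$\mu_1=\theta(a_1-\mathbf f_1\cdot\mathbf g_2),\qquad \mu_2=\theta(a_2-\mathbf f_2\cdot\mathbf g_1),$$
$$(\mu_3,\mu_4)=\theta\mathbf g_2,\qquad(\mu_5,\mu_6)=\theta\mathbf g_1.$$
Let $\varphi(\mu)$ be the divergence of a sign with mean $\mu$ from a uniform sign. Let $\mu_0$ have sign $\zeta$ and magnitude determined by
$$\sum_{s=0}^6\varphi(\mu_s)=\frac14+\rho\,a_1a_2,\qquad\rho=10^{-5}.\tag{2}$$
Since $\varphi(\mu)\le\mu^2$, the terms with $s\ge1$ sum to at most $0.22$. So (2) determines $|\mu_0|\in(0,1)$, and the MAC is positive.

**Theorem 6.** *For this MAC, $G_0(h)\le h(v_1+v_2)$, while $G_{T-1}(h)=\Omega(h\log(1/h))$.*

The two models have the same strategy channel. Hence no criterion based on that channel alone can decide the slope in both. The example also shows that identifiability cannot be dropped from Theorem 4.

## VI. Proofs

### A. Proof of the Lower Bounds in Theorem 2

Let $q$ and $(a,b)$ witness P1, and put $p=(1-\beta)q+\beta\mathbf 1_{(a,b)}$. Both $I_p(U_1;U_2)$ and $D(Np\|Nq)$ are at most $D(p\|q)\le K\beta^2$. By (1), $J(p)\ge C+c\beta-K\beta^2$. So $\Gamma(\delta)=\Omega(\sqrt\delta)$.

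Now let $q$ and $(a,b)$ witness P2, say with $q_2(b)>0$. Put
$$q_2^\beta=(1-\beta)q_2+\beta\mathbf 1_b,\qquad p=(1-\epsilon)q+\epsilon(\mathbf 1_a\times q_2^\beta).$$
Since $a$ is tight, $d_q(a,\cdot)$ is finite on the support of $q_2$, and
$$\langle p,d_q\rangle=C+\epsilon\beta\big(d_q(a,b)-C\big).$$
Bounding divergence by $\chi^2$-divergence gives $D(Np\|Nq)\le K\epsilon^2$. By convexity,
$$I_p(U_1;U_2)\le D(p\|p_1\times q_2)\le\epsilon D(q_2^\beta\|q_2)\le K\epsilon\beta^2.$$
Take $\epsilon$ to be a small constant times $\beta$. Then $J(p)\ge C+c\beta^2$ and $I_p(U_1;U_2)\le K\beta^3$, so $\Gamma(\delta)=\Omega(\delta^{2/3})$.

Lemma 1 completes both lower bounds. ∎

### B. Two Lemmas for the Converses

Let $\Omega_t=S^{t-1}$, except that $\Omega_t=(S_j)_{j\ne t}$ when $\tau=\infty$. The first lemma puts all six models in one form.

**Lemma 7.** *For each code in a reliable sequence with reply rates $h\mathbf v$, there are variables $Z_t$ and strategies $U_t=(U_{1t},U_{2t})$ with the following properties.*

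*(i) $Z_t$ is a function of $(W,S^{t-1})$, and $r:=H(Z^n)\le Kn\delta$. If $\tau=\infty$, then $Z_t$ is constant for $t\ge2$.*

*(ii) $U_{it}$ is a function of $(W_i,Z^t,\Omega_t)$.*

*(iii) If $Y^n$ is the output for the inputs $U_{it}(\hat S_{it})$, then*
$$n(R_1+R_2)\le I(W;Y^n|S^n)+Kn\delta+o(n).$$

*Proof.* For $\tau\ne(T,s)$, let $Z_t$ be the pair of CF replies sent just before time $t$. Let $U_{it}$ be the encoder's input viewed as a function of $\hat S_{it}$. Fano's inequality gives (iii).

For $\tau=(T,s)$, denote the replies by $\hat Z_t$. Let $\Lambda_t$ be the table that lists, for every $s\in\mathcal S$, the value $\hat Z_t$ would take if $S_t=s$. It is a function of $(W,S^{t-1})$. Set $Z_t=(\hat Z_{t-1},\Lambda_t)$ and $\pi_*=\min_s\pi(s)$. Since $S_t$ is independent of $(W,S^{t-1})$,
$$H(\Lambda_t|\hat Z^{t-1})\le\sum_sH(\hat Z_t|\hat Z^{t-1},S_t=s)\le H(\hat Z_t|\hat Z^{t-1})/\pi_*.$$
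Thus $r\le(1+1/\pi_*)n\delta$.

Let $U_{it}$ be the strategy that encoder $i$ would follow if the replies at time $t$ were the first entry of $\Lambda_t$. It produces the actual input whenever $\Lambda_t$ is a constant table. A nonconstant function of $S_t$ has entropy at least $\pi_*$. So the expected number of nonconstant tables is at most
$$\sum_tH(\hat Z_t|W,S^{t-1})/\pi_*\le n\delta/\pi_*.$$
Couple $Y^n$ to the actual output $\hat Y^n$ so that they agree at all other times. Then $H(\hat Y^n|Y^n,S^n)\le r+Kn\delta$, and Fano's inequality gives (iii). ∎

The second lemma reveals information that makes the two strategies nearly independent. It does so in time order, so that the added variables disclose nothing further about the current state. We use the identity
$$I(W_1;W_2)-I(W_1;W_2|V)=I(V;W_1)+I(V;W_2)-I(V;W).\tag{3}$$

**Lemma 8.** *Let $F_1,\dots,F_n$ be finite variables generated from $(W,S^n)$, such that $F^t$ determines $Z^t$. If $\tau=\infty$, assume that $F_1$ is generated from $W$ alone and the rest are constant. Put $\ell=I(F^n;W,S^n)$ and fix $\lambda\in(0,1]$.*

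*There are finite variables $V_1,\dots,V_n$, generated from $(W,S^n,F^n)$, such that the following hold with $H_t=(F^t,V^t,\Omega_t)$.*

*(i) The conditional distribution $p=p^{(t)}$ of $U_t$ given $H_t$ satisfies*
$$|p(u)-\bar p(u)|\le\lambda\sqrt{\bar p(u)},\qquad p(u)^{1+\lambda}\le\bar p(u)\qquad\text{for all }u.\tag{4}$$

*(ii) $I(W;F^n,V^n|S^n)\le2\ell/\lambda$.*

*(iii) $\sum_tI(S_t;U_t,H_t)\le\ell$. The sum is zero if $F_t=Z_t$ for all $t$.*

*Proof.* Call a distribution $\nu$ of $W$ *stable* if the quantity (3) is at most $\lambda I(V;W)$ for every finite $V$.

We first show that stability implies (4) whenever each $U_i$ is a function of $W_i$. Given $\mu\ll\nu$, take a binary $V$ with $\Pr(V=1|w)=\epsilon\mu(w)/\nu(w)$ and let $\epsilon\to0$. This gives
$$D(\mu_1\|\nu_1)+D(\mu_2\|\nu_2)\le(1+\lambda)D(\mu\|\nu).$$
The choice $\mu=\nu(\cdot|U=u)$ yields the second inequality in (4).

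Next let $\phi_i(W_i)$ have mean zero, variance one, and correlation $\varrho\ge0$. Take $\mu=\nu\cdot(1+\epsilon(\phi_1+\phi_2))$. To order $\epsilon^2$, the left side is at least $\epsilon^2(1+\varrho)^2$, while $D(\mu\|\nu)$ is $\epsilon^2(1+\varrho)$. Hence $\varrho\le\lambda$. Applying this to normalized indicators, with either sign, yields the first inequality.

Now set $B_t=(F_t,S_{t-1})$, with $S_0$ constant. For each value of $(B^t,V^{t-1})$, generate $V_t$ from $W$ by a channel that minimizes
$$I(W_1;W_2|V_t)+\lambda I(V_t;W)$$
under the current conditional distribution of $W$. Up to a constant, this is the average of a continuous function of the posterior. By Carathéodory's theorem, a finite $V_t$ attains the minimum. Every resulting posterior is stable, since otherwise a refinement would lower the objective.

For $\tau=\infty$, perform only the step $t=1$ and take the later $V_t$ constant. In that case $(W,F_1,V_1)$ is independent of $S^n$. In all cases, the distribution of $W$ given $H_t$ is stable, which proves (i).

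Track the conditional mutual information between $W_1$ and $W_2$, which starts at zero. By (3), revealing $B_t$ raises it by at most
$$I(W;B_t|B^{t-1},V^{t-1})\le I(W;B_t|B^{t-1}).$$
These bounds sum to at most $I(W;F^n|S^n)\le\ell$. By minimality, revealing $V_t$ lowers it by at least $\lambda I(V_t;W|B^t,V^{t-1})$. Therefore
$$I(W;V^n|F^n,S^n)\le\sum_tI(V_t;W|B^t,V^{t-1})\le\ell/\lambda,$$
which gives (ii).

For $\tau=\infty$, the sum in (iii) is zero. Otherwise $V^t$ is generated from $(W,F^t,S^{t-1})$, so
$$I(S_t;U_t,H_t)\le I(S_t;F^t|W,S^{t-1}).$$
The right side vanishes if $F^t=Z^t$. In general its sum is at most $I(S^n;F^n|W)\le\ell$. ∎

### C. Proof of the Upper Bounds in Theorem 2(a) and (c)

Apply Lemma 8 with $F_t=Z_t$. Since $S_t$ is independent of $(U_t,H_t)$,
$$I(W;Y^n|S^n)\le\frac{2r}\lambda+\sum_t\big[H(Y_t|S_t,H_t)-H(Y_t|S_t,U_t)\big]=\frac{2r}\lambda+\sum_t\mathbb EJ(p^{(t)}).$$
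With Lemma 7, this gives
$$G_\tau(h)\le K\delta/\lambda+\max\{J(p)-C:\ p\text{ satisfies (4)}\}.\tag{5}$$

**Part (a).** For a product distribution $q$, define
$$\sigma(q)=\sum_{u:\,q(u)>0}\sqrt{q(u)}\,|d_q(u)-C|.$$
This function is continuous, since $0\le d_q(u)\le\log(1/q(u))$. By (1) and (4),
$$J(p)\le\langle p,d_{\bar p}\rangle\le J(\bar p)+\lambda\sigma(\bar p).\tag{6}$$
So the maximum in (5) is $O(\lambda)$. Taking $\lambda=\sqrt\delta$ gives $G_\tau(h)=O(\sqrt h)$.

If P1 fails, then on the support of any maximizer $q$ the function $d_q$ is at most $C$ and has mean $C$. Hence $\sigma(q)=0$. By compactness, the maximum in (5) is then $o(\lambda)$. Taking $\lambda=M\sqrt\delta$ with $M$ arbitrarily large gives $G_\tau(h)=o(\sqrt h)$.

**Part (c).** Fix a maximizer $q$, and let $\mathcal R_i$ be the set of slack strategies of encoder $i$. Define the finite functions
$$e=d_q-C,\qquad \xi=e+\|e\|_\infty\mathbf 1_{\mathcal R_1\times\mathcal R_2},\qquad \chi(u)=\mathbf 1\{u_1\in\mathcal R_1\}+\mathbf 1\{u_2\in\mathcal R_2\}.$$
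Since P3 fails,
$$e\le\chi\,\xi.\tag{7}$$
By slackness and continuity, there is $\gamma>0$ such that every product distribution $q'$ near $q$ satisfies
$$\sum_bq_2'(b)\xi(a,b)\le-\gamma\quad(a\in\mathcal R_1),\qquad\sum_aq_1'(a)\xi(a,b)\le-\gamma\quad(b\in\mathcal R_2).\tag{8}$$
Finitely many such open neighborhoods cover the set of maximizers.

Take $\lambda=\eta/\log(1/\delta)$, where $\eta\le1$ is a small constant. If $p(u)\ge\delta$, then (4) gives $p(u)\le\exp(\eta)\bar p(u)$. So $p-\bar p\le2\eta\bar p+\delta$ everywhere. The rows of $p-\bar p$ sum to zero, and therefore
$$\sum_b|p(a,b)-\bar p(a,b)|\le4\eta p_1(a)+K\delta.$$
The same holds for columns.

If $\bar p$ lies in one of the neighborhoods, then (1), (7), and (8) give
$$J(p)-C\le\langle p,\chi\xi\rangle\le(-\gamma+K\eta)\langle p,\chi\rangle+K\delta\le K\delta.$$
Otherwise $J(\bar p)\le C-c$, and (6) gives $J(p)\le C$ for small $\delta$. Now (5) proves (c). ∎

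### D. Proof of Theorem 2(d)

We show that a code with rate above $C$ uses slack strategies only $O(r)$ times. To do this, we compare the true messages with resampled copies.

By uniqueness, $Q=Nq$, $e$, $\xi$, and $\chi$ do not depend on the maximizer $q$. Choose $\beta>0$ and $0<\gamma\le\beta/2$ so that (8) holds for all product $q'$ with $J(q')\ge C-\beta$. Then every product $q'$ satisfies
$$J(q')\le C-\gamma\langle q',\chi\rangle.\tag{9}$$
When $J(q')\ge C-\beta$, this follows from (1), (7), and (8). Otherwise it follows from $\chi\le2$.

Put $L=\sum_t\mathbb E\chi(U_t)$ and $D_n=D(P_{O^n}\|Q^n)$, where $O_t=(S_t,Y_t)$. Since $S_t$ is independent of $U_t$,
$$I(W;Y^n|S^n)-nC=\sum_t\mathbb Ee(U_t)-D_n\le KL.\tag{10}$$
We may assume that the left side is nonnegative. It then suffices to prove $L\le Kr$.

**Resampling.** Condition on $(S^n,Z^n)$. A *neighbor* of a value of one message is a fresh sample of the other message, drawn from its conditional distribution given that value.

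Fix an integer $m$. Let $\mathbf W_i$ consist of $W_i$ and $m$ independent neighbors of $W_i$. For $j\le m$, let $\mathbf W_1^{(j)}$ consist of a new neighbor of $W_2$ together with $m$ neighbors of that sample. Define $\mathbf W_2^{(j)}$ symmetrically. Given $(W_2,S^n,Z^n)$, the variables $\mathbf W_1,\mathbf W_1^{(1)},\dots,\mathbf W_1^{(m)}$ are i.i.d. and independent of $\mathbf W_2$. The symmetric statement also holds.

Let $F_1$ consist of $Z^n$ and all the samples, and let the other $F_t$ be constant. To bound $\ell$, use the reference distribution under which the samples are independent, uniform, and independent of $Z^n$. Each sample adds
$$I(W_i;W_{3-i},S^n,Z^n)\le r$$
to the divergence, for the appropriate $i$. Hence $\ell\le(2m^2+4m+1)r$. When $\tau=\infty$, the samples are generated from $W$ alone. So Lemma 8 applies in all six models.

**A bound valid for any selected times.** Fix $0<\eta\le\beta/2$. Let $Q_t$ be the conditional distribution of $O_t$ given $H_t$. By convexity, the chain rule, and Lemma 8,
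$$\sum_t\mathbb ED(Q_t\|Q)\le\sum_tI(S_t;H_t)+D_n+I(Y^n;F^n,V^n|S^n)\le D_n+3\ell/\lambda.$$
Data processing also gives
$$\sum_t\mathbb ED(Q_t\|Np^{(t)})\le\sum_tI(S_t;U_t,H_t)\le\ell.$$

By (1), (4), and uniform continuity, we can choose $\lambda=\lambda(\eta)$ so that $\|Q_t-Np^{(t)}\|_1\le\lambda$ implies
$$\langle p^{(t)},e\rangle-D(Q_t\|Q)\le J(\bar p^{(t)})-C+\eta.$$
By Pinsker's inequality, the expected number of times with $\|Q_t-Np^{(t)}\|_1>\lambda$ is at most $2\ell/\lambda^2$. Thus, for any events $\mathcal E_t$ determined by $H_t$, (10) gives
$$0\le\sum_t\mathbb E\big[\mathbf 1_{\mathcal E_t}(J(\bar p^{(t)})-C+\eta)\big]+\sum_t\mathbb E\big[\mathbf 1_{\mathcal E_t^c}\,e(U_t)\big]+K_\eta\ell.\tag{11}$$
Here $K_\eta$ may depend on $\eta$. The constants $K$ below depend on neither $\eta$ nor $m$.

First apply (11) to the events $\mathcal B_t=\{J(\bar p^{(t)})<C-\beta\}$. Since $e\le K\chi$,
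$$M:=\sum_t\Pr(\mathcal B_t)\le KL+K_\eta\ell.\tag{12}$$

**Charging the slack strategies.** Together with $(Z^t,\Omega_t)$, each sample determines a strategy at time $t$. Let $\omega_{it}$ indicate that none of the $m$ neighbors in $\mathbf W_i$ has a slack strategy at that time. Set $\mathcal E_t=\{\omega_{1t}\omega_{2t}=0\}$.

The union bound gives $\sum_t\Pr(\mathcal E_t)\le mL$. By (9), the first sum in (11) is at most
$$-\gamma\sum_t\mathbb E[\mathbf 1_{\mathcal E_t}\chi(U_t)]+\eta mL.\tag{13}$$

For the second sum, let a superscript $(j)$ mark quantities computed from $\mathbf W_1^{(j)}$. Define
$$\alpha_t(a)=\frac{\omega_{2t}}m\sum_{j=1}^m\omega_{1t}^{(j)}\mathbf 1\{U_{1t}^{(j)}=a\},\qquad\alpha_t=\sum_{a\in\mathcal R_1}\alpha_t(a).$$
These variables are determined by $H_t$. The i.i.d. property gives $\mathbb E\alpha_t=\Pr(\mathcal E_t^c,\,U_{1t}\in\mathcal R_1)$ and
$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E_t^c}\mathbf 1\{U_{1t}\in\mathcal R_1\}\xi(U_t)\big]&=\mathbb E\sum_{a\in\mathcal R_1}\alpha_t(a)\sum_bp_2^{(t)}(b)\xi(a,b)\\&\le-\gamma\,\mathbb E\alpha_t+K\,\mathbb E[\alpha_t\mathbf 1_{\mathcal B_t}].\end{aligned}$$
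The inequality uses (8) outside $\mathcal B_t$.

With $\varrho_t=\Pr(U_{1t}\in\mathcal R_1|W_2,S^n,Z^n)$, we have
$$\mathbb E\alpha_t^2\le\mathbb E\big[(1-\varrho_t)^m(\varrho_t^2+\varrho_t/m)\big]\le\frac2m\mathbb E\varrho_t.$$
So $\sum_t\mathbb E[\alpha_t\mathbf 1_{\mathcal B_t}]\le\sqrt{2LM/m}$ by Cauchy–Schwarz. The same argument applies to encoder 2. Substituting these bounds, (7), and (13) into (11) gives
$$\gamma L\le\eta mL+\frac K{\sqrt m}(L+M)+K_\eta\ell.$$
Now use (12), choose $m$ large, and then choose $\eta$ small. The terms in $L$ on the right total at most $\gamma L/2$. Hence $L$ is at most a constant times $r$, as required. ∎

### E. Proof of Corollary 3

We may assume that the MAC is positive and its rows are distinct. By Theorem 2, it suffices to show that almost everywhere the optimal input is unique and P3 implies P1.

**Uniqueness.** The value $C$ is a maximum of convex functions of the transition matrix, so it is differentiable almost everywhere. At such a matrix, all maximizers give the same gradient of $J$ with respect to the matrix.

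Fix a state and write $P_x$ for its rows. Let two maximizers induce input distributions $w,w'$ and output distributions $Q,Q'$ in that state. Equality of gradients gives
$$w_x\log(P_x/Q)\equiv w'_x\log(P_x/Q')\quad\text{for all }x,$$
where $\equiv$ denotes equality up to a constant independent of $y$. If $Q=Q'$, then $w=w'$, because at most one row equals $Q$.

Suppose $z=Q'/Q$ is nonconstant. For each $x$ with $w_x+w_x'>0$, the displayed relation forces $c_x:=w_x'-w_x\ne0$. It also gives $P_x=k_xQz^{\theta_x}$, where $k_x>0$ and $\theta_x=w'_x/c_x$. Consider
$$\Phi(t)=1-t+\sum_xc_xk_xt^{\theta_x}.$$
Since $\sum_xc_xP_x=Q'-Q$ and $\sum_xw_x'P_x=Q'$, both $\Phi$ and $\Phi'$ vanish at every $z(y)$. So $\Phi$ has at least four positive zeros, counted with multiplicity.

However, $c_x<0$ implies $\theta_x\le0$, and $c_x>0$ implies $\theta_x\ge1$. The coefficients of $\Phi$, ordered by exponent, therefore change sign at most three times. Descartes' rule of signs for real exponents forces $\Phi$ to vanish identically. Cancellation of the terms $1$ and $-t$ then makes both $w$ and $w'$ point masses.

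Now suppose two maximizers give different distributions of $X_1$ at some $\hat s_1$. In every state with that $\hat s_1$, the inputs are then deterministic and convey nothing. Randomizing $X_1$ at $\hat s_1$ would increase $J$, a contradiction. The same holds for encoder 2.

**No tight unused letters.** We can write
$$\sum_bq_2(b)d_q(a,b)=\sum_{\hat s_1}g(\hat s_1,a(\hat s_1)),$$
where $g(\hat s_1,x_1)$ collects the divergences in states with that $\hat s_1$. A strategy is tight exactly when it maximizes each $g(\hat s_1,\cdot)$.

Fix $(\hat s_1,x_1)$, and hold fixed all rows not involving this pair. A unique optimal input that omits $x_1$ at $\hat s_1$ is determined by the fixed rows. For that input, $g(\hat s_1,x_1)$ is a nonconstant analytic function of the free rows. The other values of $g(\hat s_1,\cdot)$ do not depend on them. By Fubini's theorem, an omitted letter ties for the maximum only on a null set.

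Outside these null sets, take the maximizer under which all the variables $U_i(\hat s_i)$ are independent. It uses every tight strategy, so P3 implies P1. ∎

### F. Proof of Theorem 4

The lower bound follows from Lemma 1 and the concavity of $\Gamma$. For the upper bound, start from Lemma 7.

By identifiability, there is $\theta_0\in(0,1/4]$ with the following property. Whenever $|\phi_i|\le\theta_0$, we can generate from $(S,Y)$ a sign $V$ whose mean given the inputs and state is $\phi_1(X_1)+\phi_2(X_2)$.

Let $X=(X_1,X_2)$ have distribution $w$, and fix a pair $x$. Take $\phi_i=\theta_i(\mathbf 1\{X_i=x_i\}-w_i(x_i))$, with $|\theta_i|\le\theta_0$. Then $V$ is uniform. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\begin{aligned}I(V;X_1)+I(V;X_2)-I(V;X)&\ge\mathbb E\log\frac{(1+V\phi_1)(1+V\phi_2)}{1+V(\phi_1+\phi_2)}\\&\ge\mathbb E[\phi_1\phi_2]-2\,\mathbb E[\phi_1^2\phi_2^2]\\&\ge\theta_1\theta_2(w-\bar w)(x)-6(\theta_1\theta_2)^2(w+\bar w)(x).\end{aligned}$$
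Choose $\theta_1\theta_2=\theta_0^2\,(w-\bar w)(x)/(w+\bar w)(x)$ and optimize over $x$. The last expression is then at least $c\Delta(w)$, where
$$\Delta(w)=\max_x\frac{(w(x)-\bar w(x))^2}{w(x)+\bar w(x)},\qquad 0/0:=0.$$
For a distribution $p$ on strategies, let $p^{\hat s}$ be the induced input distribution at $\hat s=(\hat s_1,\hat s_2)$. Set $\Delta_*(p)=\sum_s\pi(s)\Delta(p^{\hat s})$.

In this proof, let $H_t=(Z^t,S^{t-1},V^{t-1})$, and let $p^{(t)}$ be the distribution of $U_t$ given $H_t$. Generate $V_t$ from $(S_t,Y_t)$ as above, using the input distribution given $(H_t,S_t)$.

Reveal $Z_t$, $S_t$, and $V_t$ in turn, and track the conditional mutual information between the messages. The variables $Z_t$ raise it by at most $r$ in total. Each $S_t$ leaves it unchanged. By (3), $V_t$ lowers it by at least $c\,\mathbb E\Delta_*(p^{(t)})$. Hence
$$\sum_t\mathbb E\Delta_*(p^{(t)})\le Kr.\tag{14}$$
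Since $V^{t-1}$ is generated from $(Y^{t-1},S^{t-1},Z^{t-1})$, we have $H(Y_t|Y^{t-1},S^n,Z^n)\le H(Y_t|S_t,H_t)$. Therefore
$$I(W;Y^n|S^n)\le r+\sum_t\mathbb EJ(p^{(t)}).\tag{15}$$

It remains to bound $J(p)$. Let $q$ make all the variables $U_i(\hat s_i)$ independent, with the same individual distributions as under $p$. By positivity, $d_q$ is a sum of uniformly bounded terms $g_{\hat s}(u_1(\hat s_1),u_2(\hat s_2))$.

Subtract from each $g_{\hat s}$ its projection onto additive functions under $q$, and call the remainder $g^\circ_{\hat s}$. These remainders are orthogonal to each other and to the additive parts. So their second moments sum to at most $\varsigma^2:=\operatorname{Var}_q(d_q)$. Also, $p^{\hat s}$ and $q^{\hat s}$ have equal marginals. Using $|w-\bar w|\le2\sqrt{\bar w\Delta(w)}+2\Delta(w)$, we get
$$J(p)\le J(q)+\sum_{\hat s}\langle p^{\hat s}-q^{\hat s},g^\circ_{\hat s}\rangle\le J(q)+K\varsigma\sqrt{\Delta_*(p)}+K\Delta_*(p).$$

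We claim that, for every $\beta>0$,
$$J(q)-C+\beta\varsigma\le\Gamma(\beta^2)+K\beta^2.$$
This is immediate if $\varsigma\le\beta\|d_q-J(q)\|_\infty$. Otherwise $p'=q\cdot(1+\beta(d_q-J(q))/\varsigma)$ is a distribution with $D(p'\|q)\le\beta^2$. By (1), $J(p')\ge J(q)+\beta\varsigma-\beta^2$, which proves the claim.

Thus $J(p)-C\le\Gamma(K\Delta_*(p))+K\Delta_*(p)$. By (14), (15), and concavity, $G_\tau(h)\le K(\Gamma(h)+h)$.

Finally, $\Gamma(\delta)/\delta$ is bounded exactly when $J(p)-C\le K I_p(U_1;U_2)$ holds for all $p$ with some $K$. Otherwise, by concavity, it tends to infinity as $\delta\to0$. ∎

### G. Proof of Proposition 5

Consider independent inputs with $\epsilon=\Pr(X_1=1)$ and $t=\Pr(X_2=0)$, and put $\beta=2t-1$. Let $D$ be the divergence of the output from uniform. The four rows have divergences $\log2$, $\log2$, $2\log2$, and $0$ from uniform, so
$$J=\log2+\epsilon\beta\log2-D.$$
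By the chain rule and Pinsker's inequality,
$$D\ge\tfrac12\big(\beta+(1-t)\epsilon\big)^2+\tfrac12t^2\epsilon^2=\epsilon\beta+\tfrac12(\beta-t\epsilon)^2+\tfrac12(1-t)^2\epsilon^2.$$
Hence $J\le\log2-(1-\log2)D$. The value $\log2$ is attained only if $D=\epsilon\beta=0$, which forces $\epsilon=\beta=0$.

At this unique maximizer, $d_q=C=\log2$ on the support, so P1 fails. The letter $x_1=1$ is tight and $d_q(1,0)>C$, so P2 holds. ∎

### H. Proof of Theorem 6

Let $Q$ be uniform on $\{0,\dots,6\}\times\{\pm1\}$. In both models, $S_t$ is independent of the inputs at time $t$. By (2),
$$I(W;Y^n|S^n)=\frac n{28}+\frac\rho7\sum_t\mathbb E[a_{1t}a_{2t}]-D_n,\qquad D_n=D(P_{O^n}\|Q^n).\tag{16}$$
Taking $a_1=a_2=0$ and all signs independent and uniform shows that $C\ge1/28$.

**The case $\tau=0$.** Here $X^n=(X_1^n,X_2^n)$ is independent of $S^n$, and $I_n:=I(X_1^n;X_2^n)\le n\delta$. Write $\Pi[z]$ for the distribution of $n$ independent signs with mean vector $z$. Put $\kappa=\theta/14$.

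Let $V_{1t}$ equal $Y_t$ when $S_t=1$, and a fresh uniform sign otherwise. Data processing gives $D(P_{V_1^n}\|\Pi[0])\le D_n$.

The joint distribution of $(X_1^n,V_1^n)$ can also be produced in a second way. Let $E_t=(S_t,Y_t)$ if $S_t\in\{3,4\}$, and let $E_t$ be an erasure otherwise. Output $-f'_{1t}Y_t$ in state 3 and $-f''_{1t}Y_t$ in state 4. On an erasure, output a fresh sign with mean $\theta a_{1t}/5$. Given $X^n$, both constructions produce independent signs with means $2\kappa(a_{1t}-\mathbf f_{1t}\cdot\mathbf g_{2t})$.

The sequence $E^n$ is a noisy function of $X_2^n$ alone. So, with $Q_E$ the distribution of $E_t$ under $Q$,
$$\mathbb ED(P_{E^n|X_1^n}\|Q_E^n)\le I_n+D_n.$$
The second construction maps $Q_E^n$ to $\Pi[2\kappa a_1^n]$. Hence
$$\mathbb ED\big(P_{V_1^n|X_1^n}\|\Pi[2\kappa a_1^n]\big)\le I_n+D_n.$$
Define $V_2^n$ symmetrically.

Now redraw each $V_i^n$ from $P_{V_i^n|X_i^n}$, independently given the inputs. Let $V_t$ be $V_{1t}$ or $V_{2t}$ according to a fresh fair coin. By data processing,
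$$D(P_{V^n}\|\Pi[0])\le I_n+2D_n,\qquad\mathbb ED\big(P_{V^n|X^n}\|\Pi[\kappa(a_1^n+a_2^n)]\big)\le2I_n+2D_n.$$

By (3), $I_n\ge I(V^n;X_1^n)+I(V^n;X_2^n)-I(V^n;X^n)$. Bound $I(V^n;X_i^n)$ below by $\mathbb E\log(\Pi[\kappa a_i^n]/P_{V^n})$. With the last two divergence bounds, this gives
$$4I_n+4D_n\ge\sum_t\mathbb E\log\frac{(1+\kappa a_{1t}V_t)(1+\kappa a_{2t}V_t)}{1+\kappa(a_{1t}+a_{2t})V_t}.$$
The logarithm vanishes unless $a_{1t}a_{2t}=1$. In that case it is at least $\log(1+\kappa^2/(1+2\kappa))>\rho$.

Substituting into (16) gives $I(W;Y^n|S^n)\le n/28+n\delta$. Thus $C=1/28$ and $G_0(h)\le\delta$.

**The case $\tau=T-1$.** Each encoder occasionally sets $a_i=1$ for a whole block, and the CF correlates these rare blocks. The encoders use past states to cancel the output correlations that such blocks would create.

Take a large block length $k$, and set $\epsilon=2^{-8k}$ and $m=14/\rho$. Let $A_1,A_2$ be bits with
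$$\mathbb EA_i=\epsilon,\qquad\mathbb E[A_1A_2]=m\epsilon^2.$$
The $\chi^2$ bound gives $I(A_1;A_2)\le m^2\epsilon^2$. Put $a_{it}=A_i$ throughout the block, and let all $\zeta_t,f'_{it},g'_{it}$ be independent uniform signs.

Both encoders know $\mathcal P_{it}=\{j<t:S_j=i\}$. Write $\bar\imath=3-i$. Given the primed signs, draw $f''_{it}$ and $g''_{\bar\imath t}$ independently, with respective means
$$\epsilon^{1/3}\sum_{\emptyset\ne B\subseteq\mathcal P_{it}}\prod_{j\in B}(-f'_{ij}),\qquad\epsilon^{2/3}\sum_{\emptyset\ne B\subseteq\mathcal P_{it}}\prod_{j\in B}g'_{\bar\imath j}.$$
These means lie in $[-1,1]$. Each encoder uses only its own bit, private randomness, and past states.

Fix $S^k$. For nonempty $B\subseteq\{1,\dots,k\}$, define
$$\hat y(B)=\mathbb E\prod_{t\in B}Y_t=\mathbb E\prod_{t\in B}\mu_{S_t}.$$
This vanishes if $B$ contains a time with state 0. Otherwise, expand the product into at most $3^{|B|}$ monomials with coefficients $\pm\theta^{|B|}$.

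A monomial that contains two $g''$ factors, or a $g''$ and an $A_i$, or both $A_1$ and $A_2$, has mean at most $4^k\epsilon^{4/3}$ in magnitude. The remaining monomials are of two kinds.

1. *No $g''$ factor.* Any $g'$ factor makes the mean zero. So a nonzero term requires all times in $B$ to have one state $i\in\{1,2\}$ and to contribute $A_i$. That term is $\theta^{|B|}\epsilon$.
2. *One factor $g''_{\bar\imath t}$ and no $A_1$ or $A_2$.* Every other time contributes a $g'$ factor. A nonzero mean requires $\emptyset\ne B\setminus\{t\}\subseteq\mathcal P_{it}$. The accompanying $f_i'$ factors then require the factor $f''_{it}$, so $S_t=i$. Thus all of $B$ has state $i$, $t=\max B$, and $|B|\ge2$. The term is $(-\theta)^{|B|}(-1)^{|B|-1}\epsilon=-\theta^{|B|}\epsilon$.

The two kinds cancel when $|B|\ge2$, leaving $|\hat y(B)|\le4^k\epsilon^{4/3}$. For $|B|=1$, we have $|\hat y(B)|\le\theta\epsilon$. Parseval's identity and the $\chi^2$ bound give
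$$D_k\le k\theta^2\epsilon^2+32^k\epsilon^{8/3}\le k\epsilon^2.$$

Regard a block as one use of a MAC without state. Its inputs are rules mapping past states to letters, and its output is $O^k$. The mutual information between our two random rules is at most $m^2\epsilon^2$. The computation in (16) shows that their mutual information with $O^k$ is at least $k(C+\epsilon^2)$.

By the two facts in Section III, the total reply rate $\delta_k=m^2\epsilon^2/k$ gives a gain of at least
$$c(\epsilon^2-\delta_k)=c\,(k/m^2-1)\,\delta_k,$$
with $c$ independent of $k$. Now $k=\Theta(\log(1/\delta_k))$, the ratios $\delta_k/\delta_{k+1}$ are bounded, and $G_{T-1}$ is nondecreasing. Hence $G_{T-1}(h)=\Omega(h\log(1/h))$. ∎

## VII. Conclusion

For finite MACs without cost constraints, and in the six models studied here, the conditions of [1] characterize a square-root cooperation gain. They characterize an infinite slope for almost every channel, but not for every channel. Tight unused letters and strictly causal state information can each produce an infinite slope when those conditions fail.

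Two problems remain open. One is to decide the slope on the null set of channels not settled by Theorems 2 and 4. The other is to prove converses for non-causal state cooperation.
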